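\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\E{{\mathrm E}}\def\P{{\mathrm P}}\def\R{{\mathbb R}}
\def\sgn{\mathop{\rm sgn}}\def\dist{\mathop{\rm dist}}
\def\hbeta{\widehat\beta}\def\eps{\epsilon}
\def\scrA{{\mathscr A}}\def\scrC{{\mathscr C}}

\begin{document}

\centerline{\bf\large Estimation And Selection Via Multistage Convex Minimization}
\centerline{\bf\large For All Log-Concave Likelihoods}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\it Abstract:}
Risk bounds for the Lasso and its multistage adaptive versions in generalized linear models rest on curvature conditions, and their constants may deteriorate with the size of the signal. We show that for Gaussian covariates, convexity of the negative log-likelihood is by itself enough. A multistage method that minimizes the loss over a sequence of weighted $\ell_1$ cones estimates every $s$-sparse model with squared Hellinger risk at most $C\{s\log(ep/s)+\log n\}/n$. The constant depends only on the condition number of the design. The loss may be nonsmooth or infinite, the Fisher information need not exist, and the coefficients may have any size. When the covariance of the design is known, a semi-penalized version gives $\ell_q$ error bounds for all $1\le q\le\infty$ and selection consistency without an irrepresentable condition. All rates are expressed through one modulus, and matching minimax lower bounds hold under a growth condition on it. With uniform errors, for example, the coefficient size needed for selection is of order $\sqrt s(\log p)/n$ instead of $\sqrt{(\log p)/n}$.

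\medskip\noindent{\it Running title:} Sparse models with log-concave likelihoods

\noindent{\it Key words:} Variable selection, multistage estimation, oracle inequality, Hellinger distance, nonregular models, minimax rate.

\section{Introduction}

Suppose that a response depends on $p$ covariates through a linear combination with at most $s$ nonzero coefficients. There are two general theories for this problem. The first, due to \cite{LeCam73,Birge83} and developed further in \cite{BBS17}, measures error in the Hellinger distance. It needs almost no regularity and typically gives a squared risk of order $s/n$ up to logarithms, but its estimators search over all supports. The second is the theory of the Lasso \cite{Tib96}, whose estimators are computable but whose guarantees need a loss that behaves like a quadratic. The two cannot be reconciled for all models: there is strong evidence of computational barriers even for Gaussian covariates, as in sparse phase retrieval \cite{BB20,DPLB24}. We ask whether such a barrier can arise when the loss is convex.

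The Lasso with a general convex loss was studied in \cite{vdG08,NRWY12}, and adaptive and multistage weights in \cite{Zou06,Zhang10}. Huang and Zhang \cite{HZ12} joined these two lines in a theory of estimation, prediction and selection for twice differentiable losses. They asked for an extension to less smooth losses. They also noted that the sharpest $\ell_q$ bounds for linear regression \cite{YZ10} did not seem to carry over to general losses. Later work treats concave penalties and their computation under restricted strong convexity \cite{LW17,FLSZ18}, and Lipschitz losses under curvature conditions on the risk \cite{BC11,ACL19}.

Beyond these conditions, results have been obtained for one class of models at a time. Rates that are optimal up to logarithmic factors are known for iterative hard thresholding with sign data \cite{MM24}, with a class of binary responses that includes logistic regression at every signal strength \cite{MM25}, and with quantized measurements \cite{CY24}. Uniform errors were considered in \cite{YN24}. Even for the unpenalized maximum likelihood estimator, the effect of a large signal was analyzed only recently, in \cite{CLM24} for logistic regression and in \cite{LR26} for Poisson regression.

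We treat all log-concave likelihoods at once, for Gaussian covariates. Our results are the following.
\begin{itemize}
\item One multistage method, made of convex programs, has squared Hellinger risk at most $C\{s\log(ep/s)+\log n\}/n$, with $C$ independent of the likelihood and of the signal.
\item For known covariance we obtain coordinatewise and $\ell_q$ bounds and selection consistency. The sparsity may be of order $n/\log p$.
\item We prove matching lower bounds for every log-concave likelihood whose Hellinger modulus satisfies a growth condition.
\end{itemize}

Several ingredients are borrowed. Shrinking $\ell_1$ neighborhoods combined with hard thresholding appear in \cite{Zhang18}. Linear normalizations and correlation estimators for sign data appear in \cite{PV13a,PV13b}. We also use Gordon's comparison theorem \cite{Gordon88}, the median device of \cite{NY83}, and rotational invariance in the manner of \cite{EBBLY13,ZSC22}. The main new ingredients are Lemmas \ref{lem-aff} and \ref{lem-init}, two inequalities that hold with absolute constants for every log-concave likelihood.

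Section 2 gives the model and examples. Section 3 contains the oracle inequality that replaces curvature conditions. Section 4 develops the multistage method, Section 5 treats selection, and Section 6 gives lower bounds. Section 7 discusses limitations. The proofs are collected in Section 8.

\section{Log-concave likelihoods}
\subsection{Definition}

Let $f(y|t)$, $t\in\R$, be jointly measurable probability densities with respect to a $\sigma$-finite measure $\mu$. Our only assumption on this known family is that
\begin{equation}\label{lc}
t\mapsto-\log f(y|t)\in(-\infty,\infty]\ \text{ is convex for every } y.
\end{equation}
We observe independent pairs $(x_i,y_i)$, $i\le n$, with
\[
x_i\sim N(0,\Sigma),\qquad y_i|x_i\sim f(\cdot|x_i'\beta^*),
\]
where $n\ge3$ and $S=\{j:\beta_j^*\ne0\}$ has at most $s$ elements. The eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$. The bounds $s$ and $\kappa$ are known, and $\Sigma$ is unknown until Section 5.

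Let $X$ be the design matrix and $|v|_q$ the $\ell_q$ norm. Put $\langle u,v\rangle=u'\Sigma v$, $\|v\|^2=\langle v,v\rangle$ and $r=\|\beta^*\|$. Angles and projections refer to this inner product, with $\angle(0,\beta^*)=\pi/2$. Throughout, $G$ and $Z$ are independent standard normal variables. The loss is
\[
\ell(\beta)=-\sum_{i=1}^n\log f(y_i|x_i'\beta).
\]
An unbounded log-concave function tends to infinity at one end of the line, so by Fatou's lemma $f(y|\cdot)$ is bounded for almost every $y$. Thus $\ell$ is bounded below. By a {\it minimizer} over a set we mean any point whose loss is within 1 of the infimum.

\subsection{Basic inequalities and the Hellinger modulus}

Define
\[
h^2(t,t')=1-\int\sqrt{f(y|t)f(y|t')}\,\mu(dy),\qquad H^2(\beta,\beta^*)=\E\, h^2(x'\beta,x'\beta^*),
\]
with $x\sim N(0,\Sigma)$. The information about the direction of $\beta^*$ is described by
\[
\omega(\theta)=\E\, h^2\big(rG,\ r(G\cos\theta+Z\sin\theta)\big),\qquad
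\theta_n(d)=\max\{\theta\in[0,\pi/2]:n\omega(\theta)\le d\}.
\]
This is a Hellinger modulus in the sense of \cite{DL91}.

\begin{lemma}\label{lem-basic}
(i) $h^2(t,t+\alpha u)\le2h^2(t,t+u)$ for $0\le\alpha\le1$.\\
(ii) On $[0,\pi/2]$, $\omega$ is continuous and nondecreasing with $\omega(0)=0$. The ratios $\omega(\theta)/(1-\cos\theta)$ and $\omega(\theta)/\theta^2$ are nonincreasing.\\
(iii) If $\beta^*\neq0$, then $H^2(\beta,\beta^*)\ge\omega\big(\angle(\beta,\beta^*)\wedge\pi/2\big)/4$ for all $\beta$.
\end{lemma}

\begin{example}\label{ex-lin}{\bf (Linear regression)}
Let $y=t+\varepsilon$, where $\varepsilon$ has a log-concave density. Typically $h^2(t,t+u)\asymp\min(|u|^a,1)$ with $1\le a\le2$ \cite{IH81}. We have $a=2$ for normal errors and for asymmetric Laplace errors, which give the loss of quantile regression. We have $a=1$ for uniform and exponential errors. Then $\omega(\theta)\asymp\min\{(r\theta)^a,1\}$ and $H^2(\beta,\beta^*)\asymp\min(\|\beta-\beta^*\|^a,1)$. By Pr\'ekopa's theorem, (\ref{lc}) is preserved when $y$ is censored or grouped into intervals.
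\end{example}

\begin{example}\label{ex-bin}{\bf (Binary responses)}
For $y=I\{t\ge0\}$ the loss takes only the values $0$ and $\infty$, and $\omega(\theta)=\theta/\pi$. In logistic regression, $h^2(t,t')\asymp\min\{(t-t')^2,1\}e^{-\delta}$, where $\delta$ is the distance from $0$ to the interval with ends $t$ and $t'$. Integration gives $\omega(\theta)\asymp\min(r\theta^2,\theta)$ for $r\ge1$.
\end{example}

\begin{example}{\bf (Log-linear models)}
Every natural exponential family with parameter space $\R$ satisfies (\ref{lc}). In Poisson regression the average Fisher information is $e^{r^2/2}$ and is carried by rare observations when $r$ is large. The constants in Sections 3--5 do not depend on $r$.
\end{example}

\section{Oracle inequalities}

For a nonempty closed set $V$ of vectors with $\|v\|=1$ and $\langle v,\beta^*\rangle=0$, let $w(V)=\E\max_{v\in V}x'v$ be its Gaussian width.

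\begin{theorem}\label{th-cone}
There is an absolute constant $C_0$ with the following property. Let $\beta^*\ne0$, $d\ge\max\{w^2(V),\log n\}$, $0<\theta\le\pi/4$ and $n\omega(\theta)\ge C_0d$. With probability at least $1-4e^{-d}$, every $\beta=A\beta^*+Bv$ with $A\in\R$, $B>0$, $v\in V$ and $\ell(\beta)\le\ell(\beta^*)+1$ satisfies $\angle(\beta,\beta^*)<\theta$.
\end{theorem}

Theorem \ref{th-cone} takes the place of the invertibility condition of \cite{HZ12}. It concerns only the direction, because the length of $\beta^*$ may be much harder to estimate, or unidentifiable. Its proof rests on the next lemma, which says that the evidence against a false parameter survives a perturbation of the covariates at quadratic cost.

\begin{lemma}\label{lem-aff}
There are absolute constants $K\ge128$ and $c>0$ with the following property. Let $y|(G,Z)\sim f(\cdot|G)$, $0<A\le2$, $0<B\le1$, and
\[
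\Psi=\sup_{z\in\R}\Big\{\log\frac{f(y|AG+Bz)}{f(y|G)}-K(z-Z)^2\Big\}.
\]
Then $\E e^{\Psi/32}\le1-c\,\E\, h^2(G,AG+BZ/2)$.
\end{lemma}

\section{Adaptive and multistage methods}

We first need a rough direction. If $f(y|0)>0$, let $\xi(y)\in[-\infty,\infty]$ be the right derivative of $\log f(y|\cdot)$ at $0$. If $f(y|0)=0$, let $\xi(y)=\infty$ when $f(y|\cdot)$ vanishes on the negative axis and $\xi(y)=-\infty$ otherwise. With $\xi_i=\xi(y_i)$, let $\scrA$ consist of the nonzero vectors among
\[
\big(\xi_iI\{|\xi_i|\le t\}\big)_{i\le n},\qquad\big(\sgn(\xi_i)I\{|\xi_i|>t\}\big)_{i\le n},\qquad 0<t<\infty,
\]
scaled to unit $\ell_2$ norm. It has at most $2n+2$ elements.

\begin{lemma}\label{lem-init}
Let $\omega(\pi/2)>0$. For an absolute $c>0$, with probability at least $1-2e^{-cn\omega(\pi/2)}$ some $a\in\scrA$ satisfies $a'X\beta^*/r\ge c\sqrt{n\omega(\pi/2)}$.
\end{lemma}

Thus a linear correlation captures a fixed fraction of the Hellinger information. This is the property that fails in phase retrieval.

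Fix $d\ge s\log(ep/s)+\log n$. Let $[v]_m$ keep the $m$ entries of $v$ that are largest in absolute value and set the others to zero. Put $\dist(u,v)=\min_\pm|u\pm v|_2$. The method uses two independent samples of size $n$.

\begin{enumerate}
\item Let $s_0=\lceil64\kappa s\rceil\wedge p$. Let $u_0$ be the longest of the vectors $[X'a]_{s_0}$, $a\in\scrA$, scaled to unit $\ell_2$ norm (any unit vector if $\scrA$ is empty). Put $W_0=I$.
\item For $k=0,\ldots,\bar k-1$, let $\widetilde\beta$ be a minimizer of $\ell$ over
\begin{equation}\label{cone}
\scrC_k=\big\{\beta:\ |W_k\beta|_1\le4\sqrt{\kappa s}\,2^{-k}|u_k'\beta|,\ u_k'\beta\ne0\big\}.
\end{equation}
Put $u_{k+1}=[\widetilde\beta]_s/|[\widetilde\beta]_s|_2$, but reset $u_{k+1}=u_k$ if $\dist(u_{k+1},u_k)>2^{1-k}$. Let $W_{k+1}$ be diagonal, with weight 0 on the support of $u_{k+1}$ and 1 elsewhere.
\item Form $\lfloor n/m\rfloor$ disjoint blocks of size $m=\lfloor c_0n/d\rfloor$ from the second sample. On each block, minimize the loss of $tu_{\bar k}$ over $t\in\R$. Put $\hbeta=\widehat tu_{\bar k}$, where $\widehat t$ is a median of these minimizers. If $m=0$, put $\hbeta=0$.
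\end{enumerate}

\begin{theorem}\label{th-main}
There are constants $c_0,C>0$, depending only on $\kappa$, such that for every family (\ref{lc}), every $s$-sparse $\beta^*$ and every $\bar k$ with $2^{-\bar k}\le\theta_n(d)$,
\[
H^2(\hbeta,\beta^*)\le Cd/n
\]
with probability at least $1-8e^{-d}$. In the same event, $\angle(\hbeta,\beta^*)\le\theta_n(4Cd)$ whenever $\theta_n(4Cd)<\pi/2$. In particular, for the smallest allowed $d$,
\[
\E H^2(\hbeta,\beta^*)\le(C+8)\{s\log(ep/s)+\log n\}/n.
\]
\end{theorem}

\begin{remark}
The set (\ref{cone}) is the union of two convex cones, so each stage consists of two convex programs. In Lagrangian form each is an adaptive Lasso with an added linear term, which offsets the shrinkage along the current direction. No penalty level has to be matched to the likelihood.
\end{remark}

\begin{remark}
Extra stages do no harm, so $\theta_n(d)$ need not be known; a crude lower bound only affects the running time. In Examples \ref{ex-lin} and \ref{ex-bin}, $O(\log\{n(1+r)\})$ stages suffice.
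\end{remark}

\section{Selection consistency}

We now assume that $\Sigma$ is known, as in the analysis of the debiased Lasso in \cite{JM18}. Let $p\ge n$, which can be arranged by appending independent artificial covariates, and take $d=3s\log p$. Put $v^*=\beta^*/r$ and $\widehat v=\hbeta/\|\hbeta\|$.

For each $j\le p$, choose a subspace $T$ of dimension $\lceil d\rceil$ that contains $\widehat v$ and $\Sigma^{-1}e_j$, where $e_j$ is the $j$-th coordinate vector. Let $\Pi$ be the projection onto $T$, and let $|\beta|_T=\min_{t\in T}|\beta-t|_1$. This penalty leaves $T$ free, in the spirit of the semi-penalized estimators of \cite{HZ12}. On a third independent sample of size $n$, proceed as follows.
\begin{enumerate}
\item Draw $R$ uniformly from the group of linear $\|\cdot\|$-isometries that fix every vector orthogonal to $T$. Replace $X$ by $XR$.
\item Let $v_0$ be the vector $\Pi\Sigma^{-1}X'a$, $a\in\scrA$, of largest norm $\|\cdot\|$, scaled to norm 1.
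\item For $k<\bar k$, let $v_{k+1}$ be a minimizer of $\ell$ over
\[
\big\{\beta:\ |\beta|_T\le4\sqrt{\kappa s}\,2^{-k}|\langle v_0,\beta\rangle|,\ \langle v_0,\beta\rangle\ne0\big\},
\]
scaled to norm 1. Reset $v_{k+1}=v_k$ if $\min_\pm\|v_{k+1}\pm v_k\|>2^{1-k}$.
\item Let $\check v_j$ be the $j$-th entry of $\pm Rv_{\bar k}$, with the sign that makes the inner product with $\widehat v$ nonnegative.
\end{enumerate}

\begin{theorem}\label{th-select}
There are constants $C_*,C,c>0$, depending only on $\kappa$, with the following property. Suppose that $\theta=\theta_n(C_*d)\le c$ and $2^{-\bar k}\le\theta_n(d)$. With probability at least $1-Cp^{-2}$:\\
(i) $|\check v_j-v_j^*|\le C\theta/\sqrt s+C\theta^2|v_j^*|$ for all $j\le p$.\\
(ii) $\big|[\check v]_s-v^*\big|_q\le Cs^{1/q-1/2}\theta+C\theta^2|v^*|_q$ for all $1\le q\le\infty$.\\
(iii) If $|S|=s$ and $\min_{j\in S}|\beta_j^*|\ge Cr\theta/\sqrt s$, then $\sgn([\check v]_s)=\sgn(\beta^*)$.
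\end{theorem}

\begin{remark}
Under (iii), rerun the method of Section 4 on the selected variables. Theorem \ref{th-main} with $p=s$ then gives the risk bound $C(s+\log n)/n$. Hence the cost of not knowing the support disappears for strong signals, as \cite{HZ12} showed for smooth losses.
\end{remark}

\begin{example}{\bf (Selection thresholds)}
Let $r\ge1$ and let $s(\log p)/n$ be small. In Example \ref{ex-lin}, condition (iii) reads $\min_S|\beta_j^*|\gtrsim s^{-1/2}\{s(\log p)/n\}^{1/a}$. This is $\sqrt{(\log p)/n}$ for normal and Laplace errors and $\sqrt s(\log p)/n$ for uniform errors. In logistic regression it reads
\[
\min_{j\in S}|v_j^*|\gtrsim\sqrt{\frac{\log p}{rn}}+\frac{\sqrt s\log p}{n},
\]
and for sign data only the second term remains.
\end{example}

\section{Lower bounds}

\begin{theorem}\label{th-lower}
Let $\Sigma=I$ and $2\le s\le p/32$, and fix a family (\ref{lc}) and a length $r>0$. Let $\theta\in(0,\pi/2]$ satisfy $M^{-1}\le n\omega(\theta)/\{s\log(p/s)\}\le M$. Suppose that for some $a>0$,
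\begin{equation}\label{growth}
\theta^2\log\{1/\omega(\theta)\}\le M,\qquad\omega(\eps\theta)\le M\eps^a\omega(\theta)\quad(0<\eps\le1).
\end{equation}
There is $c=c(M,a)>0$ with the following property. Consider all $\beta^*$ of length $r$ with exactly $s$ nonzero entries, each at least $cr\theta/\sqrt s$ in absolute value. For any estimators $\widetilde\beta,\widetilde v,\widetilde S$ and any $1\le q\le\infty$, each of the events
\[
H^2(\widetilde\beta,\beta^*)\ge\frac{cs\log(p/s)}n,\qquad|\widetilde v-\beta^*/r|_q\ge cs^{1/q-1/2}\theta,\qquad\widetilde S\ne S
\]
has probability at least $1/2$ for some such $\beta^*$.
\end{theorem}

Under (\ref{growth}), the rate in Theorem \ref{th-main} is therefore minimax when $\log n\lesssim s\log(p/s)$. The selection threshold and the first term in the $\ell_q$ bound of Theorem \ref{th-select} are minimax when $\log(p/s)\asymp\log p$.

\begin{remark}
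By Lemma \ref{lem-basic}(ii), the first part of (\ref{growth}) holds whenever $\omega(\pi/2)$ is bounded away from zero. Both parts hold in Examples \ref{ex-lin} and \ref{ex-bin}, uniformly in $r\ge1$, when $s\log(p/s)/n$ is small. The second part excludes nearly exact observations, for which exhaustive search does not pay the logarithmic factor.
\end{remark}

\section{Discussion}

For Gaussian covariates, a convex negative log-likelihood is enough for convex programming to reach the Hellinger rate associated with exhaustive search. Smoothness and signal strength affect estimation and selection only through $\omega$.

The results have limits. The likelihood is known and correctly specified, so unknown intercepts and surrogate losses such as the hinge loss are not covered. The proofs use the Gaussian design, and Theorem \ref{th-select} uses its covariance. We measure computation by the number of convex programs and do not study their bit complexity, which depends on how $f$ is given. The constants have not been optimized.

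\section{Appendix}

When $\beta^*\ne0$ we rescale $t$ so that $r=1$. This changes neither $\scrA$ nor the cones. We write $f_t=f(\cdot|t)$, $g=X\beta^*$, $\gamma$ for the standard normal density, and $Q$ for the projection onto the orthogonal complement of $\beta^*$. The letters $c,C$ denote positive absolute constants, which may also depend on $\kappa$ in the proofs of Theorems \ref{th-main} and \ref{th-select}.

\medskip\noindent{\bf Proof of Lemma \ref{lem-basic}.}
(i) Let $\rho(a)=\int f_t^{1-a}f_{t+u}^a\,d\mu\le1$. By (\ref{lc}) and the arithmetic-geometric mean inequality,
\[
1-h^2(t,t+\alpha u)\ge\rho(\alpha/2)\ge2\rho(1/2)-\rho(1-\alpha/2)\ge1-2h^2(t,t+u).
\]
(ii) Expand $\sqrt{f(y|\cdot)}$ in orthonormal Hermite polynomials, and let $a_k$ be the $\mu$-integral of the squared $k$-th coefficient. Then $\sum_ka_k=1$, and Mehler's formula gives $\omega(\theta)=\sum_ka_k(1-\cos^k\theta)$. Each term has the stated properties.

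(iii) If the angle is $\theta\le\pi/2$, conditioning on $x'\beta$ and the Cauchy--Schwarz inequality give $1-H^2\le(\sum_ka_k\cos^{2k}\theta)^{1/2}\le1-\omega(\theta)/2$. For an obtuse angle, apply this to the point between $\beta^*$ and $\beta$ that is orthogonal to $\beta^*$, and use (i). $\hfill\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem-aff}.}
Put $\nu=1/32$, $m=(A-1)G/B$, $U=m+Z$ and $\psi(u)=\log\{f(y|G+Bu)/f(y|G)\}$. Then $\psi$ is concave, $\psi(0)=0$, and $\Psi=\sup_u\{\psi(u)-K(u-U)^2\}$. With $\eta(u)=\sgn(u)(|u|-1)_+$, define
\[
D(u)=\sup_{0\le\alpha\le1}h^2(G,G+\alpha Bu),\qquad D_G=\E[D(\eta(U))|G],\qquad\bar D=\E D_G.
\]
The function $D$ increases away from 0 on each half-line, and $\P(Z>x+1)\ge c\,\P(Z/2>x)$ for all real $x$. Hence $\bar D\ge c\,\E D(m+Z/2)\ge c\,\E\, h^2(G,AG+BZ/2)$. It suffices to prove $\E e^{\nu\Psi}\le1-c\bar D$.

We use three facts. First, conditionally on $G$, Lemma \ref{lem-basic}(i) gives
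\begin{equation}\label{F1}
-D(u)\le\E(e^{\psi(u)/2}-1)\le-D(u)/2,\qquad\E(e^{\psi(u)/2}-1)^2\le2D(u).
\end{equation}
Thus $\E\min\{\psi^2(u),1\}$ and $\E[e^{\psi(u)};\psi(u)\ge1]$ are at most $CD(u)$. Second, $D_G\ge D(u)\P(U\sgn u\ge|u|+1\,|\,G)$, so that
\begin{equation}\label{F2}
D(u)\le CD_G\exp\{0.6(|u|-m\sgn u)_+^2\}.
\end{equation}
Third, choose $\sigma=\pm1$ with $\sigma m\ge0$, and let $\psi_1=\psi(\sigma)$, $\psi_2=\psi(2\sigma)$ and $\Omega=\{|\psi_1|\vee|\psi_2|\le1\}$. In $\Omega$, concavity gives
\begin{equation}\label{F3}
\psi(\sigma u)\le u\psi_1+(1-u)_+\Delta,\qquad\Delta=2\psi_1-\psi_2\in[0,3].
\end{equation}
By (\ref{F1}) and (\ref{F2}), $\P(\Omega^c|G)\le CD(2\sigma)\le CD_G$.

\smallskip{\it Step 1: a maximal inequality.} Let $M_0=\sup_{|u|\le1}\psi(u)$. We claim that
\begin{equation}\label{max}
\E[e^{-0.8m^2};M_0>x]\le Ce^{-x/2}\bar D,\qquad x\ge2.
\end{equation}
The weight $W(t)=\gamma(t)\exp\{-0.8(A-1)^2t^2/B^2\}$ decreases in $|t|$, and $W(t)\ge cW(0)$ for $|t|\le2B$. Therefore
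\begin{equation}\label{weight}
W(t')+W(t'')\ge cW(t)\quad\text{if }\ t'\le t\le t''\le t'+2B.
\end{equation}
Fix $y$ and write $f=f(y|\cdot)$. Suppose that $f(t_1+2b)>e^xf(t_1)>0$ with $0<2b\le B$. By log-concavity, for all $t\le t_1$ and $t'\in[t-B,t]$ we have $f(t+b)\ge e^{x/2}f(t)\ge e^{x/2}f(t')$. Hence $\{\sqrt{f(t+b)}-\sqrt{f(t')}\}^2\ge ce^{x/2}f(t)$. Multiply by (\ref{weight}) with $t''=t+b$, average over $t'$ and integrate over $t$. This gives
\[
\int_{-\infty}^{t_1}Wf\le\frac{Ce^{-x/2}}B\iint_{|t'-t''|\le2B}W(t')\big\{\sqrt{f(t')}-\sqrt{f(t'')}\big\}^2dt'dt''.
\]
Take the supremum over all such $t_1$, argue symmetrically for increases to the left, and integrate over $y$. The left side of (\ref{max}) is then at most $Ce^{-x/2}\E[e^{-0.8m^2}\{D(2)+D(-2)\}]$. Since $0.6(|m|+2)^2-0.8m^2\le C$, the claim follows from (\ref{F2}).

\smallskip{\it Step 2: large values of $\psi$.} For $x_0\ge8$ let
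\[
\Psi_0=\sup_u\{\min(\psi(u),x_0)-K(u-U)^2\}.
\]
For an integer $j\ne0$ let $M_j$ be the supremum of $\psi$ between $j$ and $j+\sgn j$. Since $\nu K\ge4$,
\[
e^{\nu\Psi}\le e^{\nu\Psi_0}+e^4\sum_{j\in\mathbb Z}e^{-2(j-U)^2}e^{\nu M_j}I\{M_j>x_0\}.
\]
Moreover $\E[e^{-2(j-U)^2}|G,y]\le e^{-0.4(j-m)^2}$.

Let $j\ne0$. If $M_j>x_0$, concavity gives $M_j\le2\psi(j)$ and $|\psi(\sigma|j|/4)|>x_0/8\ge1$. By the Cauchy--Schwarz inequality, (\ref{F1}) and (\ref{F2}),
\[
\E[e^{\nu M_j};M_j>x_0|G]\le Ce^{-x_0/8}\{D(j)D(\sigma|j|/4)\}^{1/2}\le Ce^{-x_0/8}e^{0.32(j-m)^2}D_G.
\]
Here we used $(|j|/4-|m|)_+\le|j-m|/4$. Since $\sum_je^{-0.08(j-m)^2}\le C$, these terms contribute at most $Ce^{-x_0/8}\bar D$.

For $j=0$, (\ref{F3}) gives $M_0\le7$ in $\Omega$, so $\P(M_0>x_0)\le C\bar D$. By the Cauchy--Schwarz inequality and (\ref{max}),
\[
\E[e^{-0.4m^2+\nu M_0};M_0>x_0]\le\big\{C\bar D\ \E[e^{-0.8m^2+2\nu M_0};M_0>x_0]\big\}^{1/2}\le Ce^{-x_0/8}\bar D.
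\]
Thus $\E e^{\nu\Psi}\le\E e^{\nu\Psi_0}+Ce^{-x_0/8}\bar D$.

\smallskip{\it Step 3: bounded values.} Let $0<\eps\le1/2$ and condition on $(G,Z)$.

Suppose first that $|U|>2\eps$. Put $u_0=U-\eps\sgn U$, $\rho=U/u_0\in(1,2)$, $Y=\psi(u_0)$ and $N=K\eps^2$. Consider the term of $\Psi_0$ at $u=\alpha u_0$. If $\alpha<1$, it is at most $x_0-N$. If $\alpha\ge1$, it is at most $\alpha Y-N(\alpha-\rho)^2$. So for large $N$,
\[
\Psi_0\le\begin{cases}\rho Y,&Y>x_0,\\ \rho Y+Y^2/(4N),&-\sqrt N\le Y\le x_0,\\ -\sqrt N,&Y<-\sqrt N.\end{cases}
\]
Hence $e^{\nu\Psi_0}\le e^{\nu\rho Y}+\delta\min(Y^2,1)$, where $\delta=\delta(x_0,N)\to0$ as $N\to\infty$. Also $e^{\nu\rho Y}\le1+2\nu\rho(e^{Y/2}-1)$. For large $N$, (\ref{F1}) now gives
\[
\E[e^{\nu\Psi_0}|G,Z]\le1-\nu D(u_0)/2\le1-\nu D(\eta(U))/2.
\]

Suppose next that $|U|\le2\eps$. This has probability at most $2\eps$ given $G$, and implies $D(\eta(U))=0$. In $\Omega$, (\ref{F3}) gives $\Psi_0\le\sigma U\psi_1+2\Delta+(|\psi_1|+\Delta)^2/4$. With $R_k=e^{\psi_k/2}-1$, Taylor expansion yields
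\[
e^{\nu\Psi_0}\le1+2\nu\{(\sigma U+4)R_1-2R_2\}+C(x_0)(R_1^2+R_2^2).
\]
This also holds in $\Omega^c$, where $\Psi_0\le x_0$ and $R_1^2+R_2^2\ge c$. By (\ref{F1}) and (\ref{F2}), its conditional expectation is at most $1+C(x_0)D_G$.

Altogether, $\E e^{\nu\Psi}\le1-\{\nu/2-C(x_0)\eps-Ce^{-x_0/8}\}\bar D$. Choose $x_0$ large, then $\eps$ small, and then $K$ large. $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th-cone}.}
Let $\tau=\tan\theta\le1$ and
\[
\mathcal E=\Big\{z\in\R^n:\ \sum_i\log\frac{f(y_i|A(g_i+\tau z_i))}{f(y_i|g_i)}\ge-1\ \text{ for some }A>0\Big\}.
\]
This set contains 0. It is convex, because the cone generated by a convex set is convex. If some $\beta$ violates the conclusion, the segment from $\beta^*$ to $\beta$ contains a point at angle exactly $\theta$, and the loss there is at most $\ell(\beta^*)+1$. Hence $Xv\in\mathcal E$ for some $v\in V$.

We use Gordon's theorem in the form of \cite[Theorem 3(i)]{TOH15}. Let $\Gamma$, ${\bf Z}$ and $\zeta$ have independent standard normal entries. Let $v$ and $a$ range over compact sets of Euclidean unit vectors, and let $\chi$ be continuous. Then for all $t$,
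\[
\P\big\{\min_v\max_a\,(a'\Gamma v-\chi(a))<t\big\}\le2\P\big\{\min_v\max_a\,(a'{\bf Z}+\zeta'v-\chi(a))\le t\big\}.
\]
The process $(Xv)_{v\in V}$ is independent of $(g,y)$, so we may condition on $(g,y)$ and apply this to $\Sigma^{1/2}V$. Let $a$ range over the unit sphere, let $t=1$, and let $\chi$ be the support function of the closure of $\mathcal E$ intersected with a centered ball. Then $\max_a(a'z-\chi(a))$ is nonpositive on this set and equals the distance to it elsewhere. By Gaussian concentration, $-\min_v\zeta'v\le w(V)+\sqrt{2d}$ with probability at least $1-e^{-d}$. Letting the ball grow, we obtain
\begin{equation}\label{gordon}
\P(XV\cap\mathcal E\ne\emptyset)\le2e^{-d}+2\P\big(|z-{\bf Z}|_2^2\le16d\ \text{ for some }z\in\mathcal E\big).
\end{equation}

Let $B(A)=\tau\min(A,1)$. Let $\Psi_i(A)$ be the variable of Lemma \ref{lem-aff} for $(g_i,Z_i,y_i)$ and $(A,B(A))$. For $A>1$, the point $(2-1/A)g+\tau z$ lies between $g$ and $A(g+\tau z)$. So the last event in (\ref{gordon}) implies
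\begin{equation}\label{sup}
\sup_{0<A\le2}\sum_i\Psi_i(A)\ge-1-16Kd.
\end{equation}
The vector $(A,B(A)/2)$ makes an angle of at least $\arctan(\tau/4)\ge\theta/4$ with $(1,0)$. Lemmas \ref{lem-basic} and \ref{lem-aff} thus give $\E e^{\nu\Psi_i(A)}\le1-c\omega(\theta)$ for each $A$, with $\nu=1/32$.

It remains to make this uniform in $A$. Drop the index $i$, and for integers $j\ge1$ let
\[
F_j(A)=\sup_{K(z-Z)^2\le j/n}\Big\{\frac{f(y|AG+B(A)z)}{f(y|G)}\Big\}^\nu,\qquad F(A)=\sup_{j\ge1}e^{-\nu(j-1)/n}F_j(A).
\]
Then $e^{\nu\Psi(A)}\le F(A)\le e^{\nu/n}e^{\nu\Psi(A)}$. On each of $(0,1]$ and $[1,2]$, $F_j$ is the supremum of a log-concave function over an interval whose ends are affine in $A$. It is therefore unimodal there, and its total variation on $(0,2]$ is at most $4\sup F_j$.

Let $\pi\propto\gamma f(y|\cdot)$ be the density of $G$ given $y$, and let $\Lambda=\log\{\sup\pi/\pi(G)\}$. Since $\sqrt{\pi(t)\pi(t')}\le\pi((t+t')/2)$, we have $\E e^{\Lambda/2}\le2$. Also $f(y|t)/f(y|G)\le e^{\Lambda+t^2/2}$. Consequently
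\[
\sup F_j\le\exp\big[\nu\{\Lambda+6G^2+3Z^2/2+3j/(2Kn)\}\big].
\]
Summing over $j$ and using the Cauchy--Schwarz inequality, we find that the expected total variation of $F$ is at most $Cn$.

The expected variation of $F$ on $(0,A]$ is monotone in $A$. Its level sets at spacing $1/n$ partition $(0,2]$ into at most $Cn^2$ intervals, each with expected variation at most $1/n$. On each of them, $\E\sup F\le1-c\omega(\theta)+2/n$. By Markov's inequality, (\ref{sup}) has probability at most
\[
Cn^2\exp\{\nu(1+16Kd)+2-cn\omega(\theta)\},
\]
which is at most $e^{-d}$ for large $C_0$. $\hfill\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem-init}.}
Let $\varphi(y)$ be $\xi(y)$ clipped to $[-1,1]$, and let $\E_t,\P_t$ refer to $f_t$. Put
\[
\delta=\E_0\varphi^2,\quad\bar h=\E\, h^2(0,G),\quad q_t=\E_0e^{t\varphi}-1,\quad F_t=\{y:\xi(y)\sgn t>1\}.
\]
Then $t^2\delta\le q_t+q_{-t}\le t^2e^{|t|}\delta$ and $\P_0(F_t)\le\delta$. On $F_t$ we have $t\varphi=|t|$. Off $F_t$, (\ref{lc}) gives $f_t\le f_0e^{t\varphi}$, and
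\begin{equation}\label{defect}
\int_{F_t^c}(f_0e^{t\varphi}-f_t)\,d\mu\le q_t+\P_t(F_t).
\end{equation}

The function $e^{-t\varphi}-e^{-|t|}$ is nonnegative and vanishes on $F_t$. Replacing $f_t$ by $f_0e^{t\varphi}$ in its integral gives $\E_te^{-t\varphi}\le1-e^{-|t|}q_t$. Averaging over $t=G$, with $y|G\sim f_G$, we get
\begin{equation}\label{init1}
\E e^{-G\varphi}\le1-c\delta.
\end{equation}

For a second bound put $b_t=1-e^{-|t|}$, and write
\[
\E_te^{-t\varphi}-1=-b_t\P_t(F_t)+\E_0[1-e^{t\varphi};F_t^c]+\int_{F_t^c}(1-e^{-t\varphi})(f_0e^{t\varphi}-f_t)\,d\mu.
\]
The middle term is at most $-q_t+e^{|t|}\delta$. In the last term use $1-e^{-t\varphi}\le b_t/2+t^2\varphi^2/(2b_t)$ and (\ref{defect}). This gives
\begin{equation}\label{init2}
\E_te^{-t\varphi}-1\le-b_t\P_t(F_t)/2-(1-b_t/2)q_t+Ce^{2|t|}\delta.
\end{equation}
Now $(\sqrt{f_0}-\sqrt{f_t})^2$ is at most $f_0+f_t$ on $F_t$, and at most $2f_0(e^{t\varphi/2}-1)^2+2(f_0e^{t\varphi}-f_t)$ off $F_t$. By (\ref{defect}),
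\[
2h^2(0,t)\le3\P_t(F_t)+2q_t+Ce^{2|t|}\delta.
\]
Lemma \ref{lem-basic}(i) gives $\bar h\le C\E[h^2(0,G);|G|\ge1]\le C\E[b_Gh^2(0,G)]$. Averaging (\ref{init2}) therefore yields $\E e^{-G\varphi}\le1-c\bar h+C\delta$. A convex combination with (\ref{init1}) gives $\E e^{-G\varphi}\le1-c\lambda$, where $\lambda=\delta+\bar h$.

Let $\varphi_i=\varphi(y_i)$. Since $f_t\le2f_0+2(\sqrt{f_t}-\sqrt{f_0})^2$, we have $\E\varphi_i^2\le4\lambda$. By Chernoff bounds, $\sum g_i\varphi_i\ge cn\lambda$ and $\sum\varphi_i^2\le9n\lambda$ with probability at least $1-2e^{-cn\lambda}$. The vector $(\varphi_i)$ is a nonnegative combination of at most two orthogonal elements of $\scrA$. One of them must satisfy $a'g\ge c\sqrt{n\lambda}$. Finally, $\omega(\pi/2)\le4\bar h$ by the triangle inequality. $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th-main}.}
We use the standard bound $\E|[\zeta]_k|_2\le C\sqrt{k\log(ep/k)}$ for a centered Gaussian vector $\zeta$ with covariance at most $I$. Suppose first that $\beta^*\ne0$. Put $u^*=\beta^*/|\beta^*|_2$, $\theta=\theta_n(C_1d)$ with $C_1=C_1(\kappa)$ large, and $\eps=\sqrt{2\kappa}\,\theta$. We show that with probability at least $1-7e^{-d}$,
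\begin{equation}\label{direction}
\dist(u_{\bar k},u^*)\le40\eps.
\end{equation}
This is trivial if $\eps>1/8$ or $p=1$. Otherwise $\theta<\pi/4$ and $n\omega(\theta)=C_1d$.

\smallskip{\it The initial cone.} Write $X'a=(a'g)\Sigma\beta^*+\zeta_a$. Given $(g,y)$, $\zeta_a$ is centered Gaussian with covariance at most $\Sigma$. For the norm $N(v)=|[v]_{s_0}|_2$, we thus have $\max_{a\in\scrA}N(\zeta_a)\le C\sqrt d$ with probability at least $1-e^{-d}$. Since $\beta^{*\prime}\Sigma\beta^*=1$ and $|\beta^*|_2\le\sqrt\kappa$, we also have $\kappa^{-1/2}\le N(\Sigma\beta^*)\le1$.

By Lemma \ref{lem-init}, the selected $a$ satisfies $|a'g|\ge c\sqrt{C_1d}-C\sqrt d$. For large $C_1$, the vector $z=X'a/(a'g)$ then satisfies $N(z-\Sigma\beta^*)\le1/(4\sqrt\kappa)$ and $N(z)\le2$. The entries removed by thresholding are at most $2/\sqrt{64\kappa s}$ in size, and $|\beta^*|_1\le\sqrt{\kappa s}$. Hence $[z]_{s_0}'\beta^*\ge1-1/4-1/4$. It follows that $|u_0'\beta^*|\ge1/4$ and $\beta^*\in\scrC_0$.

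\smallskip{\it The stages.} The symmetric set
\[
V=\{Qb:\ \|Qb\|=1,\ |b|_2\le\sqrt{2\kappa},\ |b|_1\le49\kappa\sqrt s\}
\]
has $w^2(V)\le Cd$, because $\zeta'b\le|[\zeta]_s|_2(|b|_2+|b|_1/\sqrt s)$. We work in the event of Theorem \ref{th-cone} for $V$ and $\theta$. This one event serves all stages.

Let $k^*$ be the first $k$ with $2^{-k}<8\eps$; note that $\bar k\ge k^*$. Suppose that $k<k^*$, that $\beta^*\in\scrC_k$, and, if $k\ge1$, that $\dist(u_k,u^*)\le2^{-k}$. Then $\ell(\widetilde\beta)\le\ell(\beta^*)+1$. Let $b=\pm\widetilde\beta/|\widetilde\beta|_2-u^*$, with the sign that minimizes $|b|_2$. Then $\|Qb\|\ge|b|_2/\sqrt{2\kappa}$, and (\ref{cone}) gives
\[
|b|_1\le\sqrt{2s}\,|b|_2+4\sqrt{\kappa s}\,2^{-k}.
\]
If $|b|_2>2^{-k-3}$, then $|b|_1\le34\sqrt{\kappa s}\,|b|_2$, so $Qb/\|Qb\|\in V$. In addition, $\sin\angle(\widetilde\beta,\beta^*)\ge\|Qb\|>\theta$. This contradicts Theorem \ref{th-cone}, so $|b|_2\le2^{-k-3}$.

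Thresholding and normalization each at most double the error. So the proposed $u_{k+1}$ is within $2^{-k-1}$ of $\pm u^*$, and it is not reset. Then $|W_{k+1}u^*|_1\le\sqrt s\,2^{-k-1}$ and $|u_{k+1}'u^*|\ge1/2$, which give $\beta^*\in\scrC_{k+1}$. By induction, $\dist(u_{k^*},u^*)\le2^{-k^*}$. The later stages move the iterate by at most $\sum_{k\ge k^*}2^{1-k}$ in total. This proves (\ref{direction}).

\smallskip{\it The length.} Write $u=u_{\bar k}$, and choose $t_0$ with $\|t_0u\|=\|\beta^*\|$ and $\langle t_0u,\beta^*\rangle\ge0$. By (\ref{direction}), $\angle(t_0u,\beta^*)\le C\theta$. Lemma \ref{lem-basic}(ii) then gives $H^2(t_0u,\beta^*)\le C_2d/n$. If $\beta^*=0$, this holds with $t_0=0$. Take $C_2\ge1$ and $c_0=1/(200C_2)$. The theorem is trivial if $m=0$. Otherwise the laws of a block under $\beta^*$ and $t_0u$ differ in total variation by at most $\sqrt{2mC_2d/n}\le0.1$.

Let $J$ be the largest interval containing $t_0$ on which $H^2(tu,t_0u)\le8/m$. For $t\notin J$, Lemma \ref{lem-basic}(i) gives $H^2(tu,t_0u)>4/m$. If a block minimizer lies at or beyond $t$, then by convexity the block loss at $t$ exceeds that at $t_0$ by at most 1. Under $t_0u$ this has probability at most $e^{1/2-4}$, by Markov's inequality for the square root of the likelihood ratio.

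Under $\beta^*$, each minimizer therefore misses $J$ with probability at most $2e^{-3.5}+0.1<1/6$. There are at least $100d$ blocks, so Hoeffding's inequality gives $\P(\widehat t\notin J)\le e^{-d}$. The triangle inequality now bounds $H^2(\hbeta,\beta^*)$, and Lemma \ref{lem-basic}(iii) bounds the angle. The risk bound follows from $e^{-d}\le1/n$. $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th-select}.}
Take $C_*$ large. Since $C_*d=n\omega(\theta)\le p$, the subspaces $T$ exist. Condition on the first two samples, in the event of Theorem \ref{th-main}. Then $\|\widehat v-v^*\|\le\theta$, and $\widehat v-v^*$ is $2s$-sparse. Fix $j$. We have
\begin{equation}\label{near}
\|(I-\Pi)v^*\|\le\theta,\qquad|v^*|_T\le\sqrt{2\kappa s}\,\theta.
\end{equation}
The design $XR$ has the same law as $X$, and the corresponding parameter is $v^\circ=R^{-1}v^*$. Since $v^\circ-v^*\in T$, the vector $v^\circ$ also satisfies (\ref{near}). We condition on $R$ and define $Q$, $g$ and $\zeta_a$ with respect to $v^\circ$.

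We have $\Pi\Sigma^{-1}X'a=(a'g)\Pi v^\circ+\Pi\Sigma^{-1}\zeta_a$. With probability at least $1-e^{-d}$, the last term has norm at most $C\sqrt d$ for all $a\in\scrA$. As in the previous proof, Lemma \ref{lem-init} gives $|\langle v_0,v^\circ\rangle|\ge1/2$. By (\ref{near}), $v^\circ$ is then feasible whenever $2^{-k}\ge4\theta$.

Apply Theorem \ref{th-cone} to
\[
V=\{Qb:\ \|Qb\|=1,\ \|b\|\le\sqrt2,\ |b|_T\le13\sqrt{\kappa s}\}.
\]
Its width is at most $C\sqrt d$, because
\[
x'Qb\le x'\Pi b+|b|_T\max_i|x'(I-\Pi)e_i|+\sqrt2\,|x'v^\circ|.
\]
Let $2^{-k}\ge4\theta$, and let $b$ be the error of the normalized minimizer, with the better sign. Suppose that $\|b\|>2^{-k-1}$. Then $|b|_T\le9\sqrt{\kappa s}\,\|b\|$ and $\|Qb\|\ge\|b\|/\sqrt2>\theta$, which contradicts Theorem \ref{th-cone}. Hence $\|b\|\le2^{-k-1}$ and no reset occurs. Adding the later steps as before, we find that $\widetilde v=Rv_{\bar k}$ satisfies $\min_\pm\|\widetilde v\pm v^*\|\le20\theta$, with probability at least $1-7e^{-d}$.

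We now average over $R$. If an element $R_0$ of the group fixes $v^*$, then $R_0R$ is uniform and $(R_0R)^{-1}v^*=R^{-1}v^*$. Hence $R_0\widetilde v$ has the same law as $\widetilde v$. Write $\Pi\widetilde v=\alpha\Pi v^*+\zeta$ with $\langle\zeta,\Pi v^*\rangle=0$. Then $\zeta$ is spherically distributed in a space of dimension $\lceil d\rceil-1$. Since $\Sigma^{-1}e_j\in T$,
\[
\widetilde v_j=\langle\Sigma^{-1}e_j,\Pi\widetilde v\rangle=\alpha v_j^*+\langle\Sigma^{-1}e_j,\zeta\rangle.
\]
By concentration on the sphere, the last term is at most $C\|\zeta\|\sqrt{(\log p)/d}\le C\theta/\sqrt s$ in absolute value, except with probability $2p^{-3}$.

For small $\theta$, the sign chosen in Step 4 gives $\|\widetilde v-v^*\|\le20\theta$. Then
\[
(\alpha-1)\|\Pi v^*\|^2=-\|\widetilde v-v^*\|^2/2-\langle\widetilde v-v^*,(I-\Pi)v^*\rangle,
\]
so $|\alpha-1|\le C\theta^2$. A union bound over $j$, with $e^{-d}\le p^{-3}$, proves (i).

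If thresholding removes some $j\in S$, it keeps an index outside $S$. By (i) and the smallness of $\theta$, this forces $|v_j^*|\le C\theta/\sqrt s$. Parts (ii) and (iii) follow, with a larger $C$. $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th-lower}.}
Let $0<\alpha<\pi/4$ and $G_k=G\cos\alpha+Z_k\sin\alpha$, with $G,Z_1,Z_2$ independent standard normal. Let $y\sim f(\cdot|G_1)$, let $\bar f(y|G)$ be the average of $f(y|G_2)$ over $Z_2$, and put $\rho=f(y|G_1)/\bar f(y|G)$. We first show that
\begin{equation}\label{KL}
\E\log\rho\le C\sum_{j\ge0}\omega(2^{-j}\alpha)+C\alpha^2\omega(\alpha)\log\{e/\omega(\alpha)\}.
\end{equation}

The correlation of $G_1$ and $G_2$ is $\cos^2\alpha=\cos\alpha_2$, where $\alpha\le\alpha_2\le2\alpha$. So $D=h^2(G_1,G_2)$ has mean $\omega(\alpha_2)\in[\omega(\alpha),4\omega(\alpha)]$. By convexity, the squared Hellinger distance between $f(\cdot|G_1)$ and $\bar f(\cdot|G)$ is at most $\E[D|G,Z_1]$. Since $u\log u-u+1\le C(\sqrt u-1)^2$ for $u\le e$, we obtain
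\[
\E\log\rho\le C\omega(\alpha)+\E[\log\rho;\rho>e],\qquad\P(\rho>e|G,Z_1)\le C\E[D|G,Z_1].
\]

Let $\lambda$ be the supremum of all $l\in[0,1]$ such that $f(y|G_1\pm l\sin\alpha)\ge f(y|G_1)/e$ for at least one sign. By (\ref{lc}), $\bar f(y|G)\ge e^{-1}f(y|G_1)\lambda\gamma(|Z_1|+1)$. Thus $\log\rho\le C+Z_1^2+\log(1/\lambda)$.

Let $\alpha'=2^{-j}\alpha$. If $\lambda<2^{-j}$, then $f(y|t)<f(y|G_1)/e$ whenever $|t-G_1|\ge\sin\alpha'$. For an independent $Z$, the point $t=G_1\cos\alpha'+Z\sin\alpha'$ meets this condition with conditional probability at least $\P(|Z|\ge1)$. Hence $\P(\lambda<2^{-j})\le C\omega(\alpha')$, and $\E\log(1/\lambda)$ is bounded by the first term in (\ref{KL}).

It remains to bound $\E[Z_1^2D]$. Let $N_+$ and $N_-$ be the standardized sum and difference of $G_1$ and $G_2$. Since $\E Z_1N_+\le\alpha$, we have $\E[Z_1^2|G_1,G_2]\le1+2N_-^2+2\alpha^2N_+^2$. Differentiating the bivariate normal density gives
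\[
2\omega'(\alpha_2)=\cot(\alpha_2/2)\,\E[D(N_-^2-1)]-\tan(\alpha_2/2)\,\E[D(N_+^2-1)].
\]
By Lemma \ref{lem-basic}(ii), $\omega'(\alpha_2)\le\omega(\alpha_2)\cot(\alpha_2/2)$. Therefore $\E[DN_-^2]\le3\omega(\alpha_2)+C\alpha^2\E[DN_+^2]$. Since $0\le D\le1$, truncation of $N_+^2$ gives $\E[DN_+^2]\le C\omega(\alpha)\log\{e/\omega(\alpha)\}$. This proves (\ref{KL}).

By the sparse Varshamov--Gilbert bound \cite[Lemma 4.10]{Massart07}, there are $N$ subsets $J\subset\{2,\ldots,p\}$ of size $s-1$, with pairwise symmetric differences of size at least $(s-1)/2$, such that $\log N\ge cs\log(p/s)$. We may assume $N\ge16$, since there are that many disjoint subsets. Put
\[
\beta_J=e_1\cos\alpha+\frac{\sin\alpha}{\sqrt{s-1}}\sum_{j\in J}e_j,\qquad\alpha=\eps\theta.
\]
Consider the law under which $y|x$ has density $\bar f(\cdot|x'e_1)$. The Kullback--Leibler divergence of the sample under $\beta_J$ from this law is $n\E\log\rho$. By (\ref{KL}), (\ref{growth}) and $\omega(\alpha)\ge\eps^2\omega(\theta)$, it is at most $C(M,a)\eps^as\log(p/s)$. For small $\eps=\eps(M,a)$ this is at most $(\log N)/4$.

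By Fano's inequality, every estimator of $J$ errs with probability at least $1/2$ for some $J$. The $\beta_J$ have distinct supports and are separated by $c\alpha s^{1/q-1/2}$ in $\ell_q$. They are separated by $\omega(c\alpha)\ge c^2\eps^2\omega(\theta)$ in $H^2$. The three assertions follow. $\hfill\Box$

\end{document}
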